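# Finality of Attack Decisions in Gaussian–Bernoulli Secure State Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator that jointly optimizes a state trajectory and binary attack indicators may revise any past decision when a new measurement arrives. We prove that, for the global minimizer of the Gaussian–Bernoulli secure (GBS) objective, these revisions stop. The delay until all decisions up to a given time are final has an exponential tail, uniformly in time, and the state estimates converge almost surely. This gives a Viterbi process for a continuous-state model whose likelihood is not log-concave.

The result holds in two regimes. The first allows every positive rejection penalty and every plant, stable or not, that remains observable under periodic subsampling. It requires deviations that are independent over time and of the nominal noise, and uniformly bounded apart from a small probability. The second allows every observable plant and a causal attacker of unlimited amplitude. It requires a large penalty and sufficiently rare Bernoulli attack times. In both regimes, a sliding window of logarithmic length reproduces the batch mixed-integer optimum exactly, with high probability. An example shows that the exponential order of the tail cannot be improved.

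## 1. Introduction

Cyber-physical systems act on measurements that may be faulty or falsified, so their estimators must decide which readings to trust. A recursive detector decides once. A smoother can use later readings to correct an earlier decision, but an alarm that may always be withdrawn is difficult to act on.

Chen et al. [1] formulate the smoothing approach as a mixed-integer problem over the trajectory and one indicator per measurement. Their GBS estimator finds a solution that no single indicator change improves, and they bound its error under an observability condition on the retained clean measurements. The method works on a fixed batch. They identify detection delay as a limitation and leave a sliding-window version to future work. Such a version rests on a basic question: how far back can new data change the optimal decisions?

Earlier work on robust smoothing addresses other questions. Farahmand et al. [2] study convex sparsity penalties. Chen, Koehler, Moitra and Yau [3] bound the excess risk of a different estimator under randomly timed corruptions. For quadratic problems with indicators, Gómez et al. [4] approximate banded instances, and Bhathena et al. [5] give an exact algorithm whose cost depends on a margin parameter.

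The closest literature concerns the *Viterbi process*, the limit of maximum a posteriori (MAP) paths as the horizon grows. For finite state spaces it is constructed from observation blocks that force every optimal path through one state [6,7]. For continuous states, the general theorem of Chigansky and Ritov [8] assumes a scalar state and log-concave densities. Whiteley et al. [9] treat higher dimensions under a decay-convexity condition. Neither covers the GBS objective. In this objective no block cuts off the past exactly, and an arbitrarily small influence can tip a near tie and cause a large jump.

Our contributions are as follows.

1. For every penalty, we prove an exponential bound on the decision delay and convergence of the MAP path (Theorem 1). The plant must remain observable under subsampling, and the deviations must be independent and only rarely exceed a fixed bound. These conditions on the deviations include the working model of [1] and every i.i.d. outlier law.
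2. For every observable plant and a sufficiently large penalty, we prove the same conclusions against adaptive causal attacks at sufficiently rare Bernoulli times (Theorem 2).
3. Under either set of hypotheses, we show that a window of length $O(\log(N/\epsilon))$ returns the exact batch optimum at every time up to $N$, with probability at least $1-\epsilon$ (Corollary 1).

The main argument is that two competing decision histories can both survive only by being nearly tied at many separate times. Fresh process noise makes each tie unlikely, and there are too few plausible histories to compensate.

Several ingredients have precedents. Stretches of small noise and random linear perturbations are used for minimizers of random Lagrangian systems on compact spaces [10,11]. Our treatment of near ties is a continuous form of the isolation argument in [12]. Gaining energy from rare favorable stretches is a method from disordered polymer models [13].

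Section 2 recalls two tools, and Section 3 formulates the problem. Sections 4 and 5 study fixed and optimized indicators. Section 6 contains the main theorems, Section 7 the example, and Section 8 the conclusion.

**Notation:** Intervals are sets of integers. We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|x\|_S^2=x^\top Sx$. The function $H$ is the binary entropy in nats. The positive constants $M$ and $c$ may change from line to line and do not depend on times or horizons.

## 2. Preliminaries

We use two published results.

- **Szemerédi's theorem [14].** For every $n$ and $\eta>0$, and all large $\ell$, each subset of $\{1,\dots,\ell\}$ with at least $\eta\ell$ elements contains an $n$-term arithmetic progression.
- **The Carbery–Wright inequality [15].** If $\xi$ is a standard Gaussian vector and $\psi$ is a polynomial of degree at most two with $\mathbb E\psi(\xi)^2=1$, then $\mathbb P(|\psi(\xi)|\le x)\le M\sqrt x$.

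**Lemma 1.** *Let $\psi\not\equiv0$ be a polynomial of degree at most two on $\mathbb R^n$. Let $\xi$ be Gaussian, with any mean and with covariance at least $\kappa^2I$. The probability that $\psi$ has a zero within distance $\epsilon$ of $\xi$ is at most $M(\epsilon/\kappa)^{1/3}$, where $M$ depends only on $n$.*

*Proof.* By an affine change of variables, we may take $\xi$ standard and $\kappa=1$. We may also take $\epsilon\le1$ and $\mathbb E\psi(\xi)^2=1$. Then $|\nabla\psi(x)|\le M(1+|x|)$. If $|\xi|\le\epsilon^{-1/3}$, a zero within distance $\epsilon$ forces $|\psi(\xi)|\le M\epsilon^{2/3}$. Apply Carbery–Wright, and bound $\mathbb P(|\xi|>\epsilon^{-1/3})$ by Markov's inequality. □

## 3. Problem Formulation

This section describes the plant, the attacks and the decision delay.

### 3.1 System and Attack Models

Consider
$$x_0=w_0,\qquad x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+\bar v_t,\qquad \bar v_t=v_t+\delta_t,$$
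with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$ and $(A,C)$ observable. The nominal noises are independent centered Gaussians. The covariances of $w_0$, of $w_t$ for $t\ge1$, and of $v_t$ are $P_0,Q,R\succ0$. The deviation $\delta_t$ follows one of two models.

**Assumption 1 (Independent deviations).** The $\delta_t$ are independent of each other and of $(w,v)$. For some finite $B_0$ and $B$, and all $t$,
$$\mathbb P(|\delta_t|\le B_0)\ge\tfrac12,\qquad \mathbb P(|\delta_t|>B)\le\beta .$$

Bounded independent deviations satisfy this with $\beta=0$, however often they occur. Any i.i.d. law satisfies it for every $\beta>0$, with $B$ large. Arbitrary deterministic values inserted at Bernoulli times of rate $\beta\le1/2$ are also allowed.

**Assumption 2 (Causal attacks).** The indicators $p_t$ are i.i.d. Bernoulli$(\beta)$ and independent of $(w,v)$. If $p_t=0$, then $\delta_t=0$. Otherwise $\delta_t$ is any measurable function of the whole sequence $p$, of $(w,v)_{0:t}$, and of an independent random seed.

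This attacker knows the current state and all future attack times, and it may replay earlier readings.

Theorem 1 also uses the following condition.

**Assumption 3 (No aliasing).** The pair $(A^g,C)$ is observable for every integer $g\ge1$.

It holds if $C$ has full column rank. It also holds if $A$ is invertible and no ratio of distinct eigenvalues is a root of unity, since $A$ is then a polynomial in $A^g$. Random walks and constant-velocity models are included. The same obstruction appears as eigenvalue cycles in intermittent filtering [16].

### 3.2 Problem of Interest

For a penalty $\alpha>0$, the GBS problem of [1] is the following.

**Problem 1.** Minimize over $\hat x_{0:N}$ and $\sigma\in\{0,1\}^{N+1}$
$$\|\hat x_0\|^2_{P_0^{-1}}+\sum_{t=1}^N\|\hat x_t-A\hat x_{t-1}\|^2_{Q^{-1}}+\sum_{t=0}^N\Big[(1-\sigma_t)\|y_t-C\hat x_t\|^2_{R^{-1}}+\alpha\sigma_t\Big].$$

Time $t$ is *retained* if $\sigma_t=0$ and *rejected* otherwise. Let $(\hat x^N,\hat p^N)$ be the global minimizer, with ties resolved in favor of the lexicographically smallest $\sigma$. The *decision delay* is
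$$T_t=\inf\{d\ge0:\ \hat p^N_{0:t}\text{ is the same for all }N\ge t+d\}.$$
We set $T_t=0$ for $t<0$.

### 3.3 Error Coordinates

We change coordinates so that $Q=I$ and $R=I$. Put $e_t=\hat x_t-x_t$ and $e_{-1}=0$. The objective becomes $\sum_tW_t$, where
$$W_t=|e_t-Ae_{t-1}+w_t|^2+(1-\sigma_t)|\bar v_t-Ce_t|^2+\alpha\sigma_t .$$
At $t=0$ the first norm, and likewise $|w_0|$, is weighted by $P_0^{-1}$. Write $W_{(a,b]}$ for the sum over $a<t\le b$.

A *local minimizer* on $[a,b]$ is a pair $(e,\sigma)$ that minimizes $W_{(a,b]}$ for its own end values $e_a,e_b$. Restrictions of a solution of Problem 1 are local minimizers. A *full window* is an interval $[s,s+n)$ of retained times.

If $(A^g,C)$ is observable, every sequence $h$ satisfies
$$|h_s|^2\le M_g\Big(\sum_{i=0}^{n-1}|Ch_{s+gi}|^2+\sum_{t=s+1}^{s+g(n-1)}|h_t-Ah_{t-1}|^2\Big).\tag{1}$$
In particular, on a full window,
$$|e_s|^2\le M\sum_{t=s}^{s+n-1}\big(W_t+|w_t|^2+|\bar v_t|^2\big).\tag{2}$$
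Comparing a local minimizer with the path that vanishes inside $(a,b)$ gives
$$W_{(a,b]}\le2\sum_{a<t\le b}\big(|w_t|^2+\min\{|\bar v_t|^2,\alpha\}\big)+M\big(|e_a|^2+|e_b|^2\big).\tag{3}$$
For a solution of Problem 1 we may take $a=-1$. If $b=N$, the term $|e_b|^2$ can be omitted. The constants in (2) and (3) do not depend on $\alpha$.

## 4. State Estimation with Fixed Indicators

This section records how a Gaussian smoother responds to its boundary values, and what a disagreement between two horizons implies.

**Lemma 2.** *There are $M,\kappa>0$ and $\varrho\in(0,1)$, independent of $\alpha$, with the following properties.*

*Fix $\sigma$ on $(a,b]$, where $a\ge0$. Suppose $(a,b)$ contains a full window $[s,s+n)$ and $k\ge1$ further disjoint full windows on each side of it. Let $e$ minimize $W_{(a,b]}$ for this $\sigma$ and its own end values. Let $\tilde e$ be the minimizer with zero end values, and put $\tilde x=x_s+\tilde e_s$.*

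*(i) We have $|e_s-\tilde e_s|\le M\varrho^k(|e_a|+|e_b|)$.*

*(ii) With all other noises fixed, $\tilde x$ is an affine function of $w_s$ whose matrix has singular values at least $\kappa$.*

*(iii) If two solutions of Problem 1 share their indicators on $[0,b]$, and $(t,b)$ contains $k$ disjoint full windows, then $|\hat x_t-\hat x'_t|\le M_t\varrho^k|\hat x_b-\hat x'_b|$. Here $M_t$ may depend on $t$.*

The proof is in Appendix A.

For an indicator prefix $\sigma_{0:s-1}$, let $V_\sigma(x)$ be the least cost of the transitions up to time $s$ and the measurements before time $s$, subject to $\hat x_s=x$. It is a quadratic polynomial determined by the prefix and by $y_{0:s-1}$.

**Lemma 3 (Crossing).** *Let $N,N'\ge s$, and suppose that $\sigma=\hat p^N$ and $\sigma'=\hat p^{N'}$ differ before time $s$. Then $\psi=V_\sigma-V_{\sigma'}$ is not identically zero, and it has a zero on the segment from $\hat x_s^N$ to $\hat x_s^{N'}$.*

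*Proof.* Replacing the part of one solution before time $s$ cannot lower its cost. Hence $\psi(\hat x_s^N)\le0\le\psi(\hat x_s^{N'})$. If $\psi\equiv0$, exchanging the two prefixes preserves optimality in both problems. One of the two exchanges then contradicts the tie rule. □

## 5. State Estimation with Optimized Indicators

This section shows that most optimal indicators are determined by nearby noise. Assumptions 1 and 3 are in force, and $\alpha>0$ is arbitrary.

### 5.1 Return to the True Trajectory

For a radius $K$ chosen below, call $t$ an *anchor* if $|e_t|\le K$. For a solution of Problem 1, the times $-1$ and $N+1$ also count as anchors. An interval of $5L$ positive times is *$L$-still* if $|w_t|^2+|\bar v_t|^2\le L^{-2}$ throughout.

**Lemma 4.** *There is $\beta_0>0$, independent of $B$, such that the following holds for $\beta\le\beta_0$. One can choose $K$ and define events "$[a,b]$ is weak", each determined by the noise on $(a,b]$, so that:*

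*(i) if $a<b$ are consecutive anchors of a local minimizer or of a solution of Problem 1, then $[a,b]$ is weak;*

*(ii) $\mathbb P([a,b]\text{ is weak})\le Me^{-c(b-a)}$;*

*(iii) for all large $L$, the bound in (ii) also holds conditionally on a given interval being $L$-still, with constants independent of $L$.*

Appendix B gives the proof. Thus the global minimizer keeps returning to the true trajectory, even when the plant is unstable and the penalty is small. We assume $\beta\le\beta_0$ for the rest of this section.

**Lemma 5.** *For each $\eta>0$ and all sufficiently large $L$, there is $D$ with the following property. Tile any interval $I$ of $D$ positive times by slots of length $5L$. With probability at least $1-\eta$, some slot is $L$-still, and the center $s$ of the first such slot satisfies the following.*

*For every local minimizer whose interval contains $I$ and whose end points are anchors, $[s,s+n)$ is a full window and*
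$$|e_{s-1}|,\ |e_s|,\ |e_{s+1}|\le M/\sqrt L .$$
*The constant $M$ does not depend on $L$ or $\eta$.*

Appendix C gives the proof.

### 5.2 Local Determination of the Indicators

For $t\ge2r$, an *$r$-solution at $t$* is a local minimizer whose end points are anchors lying in $[t-2r,t-r]$ and $[t+r,t+2r]$. A *pin* is a time $s$ such that $|e_s|\le1$ and $[s,s+n)$ is a full window.

Call $t$ *$(r,D)$-regular* if all $r$-solutions at $t$ have the same indicator at $t$ and share a pin whose window lies in $[t-D,t)$. Let $\pi_t$ be the common indicator. Put $\pi_t=0$ if $t$ is not regular or if $t<2r$. Regularity and $\pi_t$ are semialgebraic, hence measurable, functions of $(w,\bar v)$ on $[t-2r,t+2r]$.

**Lemma 6.** *For every $\eta>0$ there is $D$ such that, for all large $r$, each $t\ge2r$ is $(r,D)$-regular with probability at least $1-\eta$.*

Call a regular time $t$ *settled* if every solution of Problem 1 with $N\ge t+2r$ restricts to an $r$-solution at $t$. All these solutions then satisfy $\hat p^N_t=\pi_t$ and share a pin.

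**Lemma 7.** *For every $\eta>0$ there are $r$ and $D$ with the following property. For each interval $I\subset[0,\infty)$, with probability at least $1-Me^{-c|I|}$, all but $3\eta|I|$ times in $I$ are settled. The constants may depend on $\eta$.*

Appendices D and E prove these lemmas. Lemma 6 gives no rate in $r$. The next section obtains an exponential rate from it.

## 6. Convergence Analysis and Sliding-Window Estimation

### 6.1 Independent Deviations

**Theorem 1.** *Let Assumption 3 hold. For every $\alpha>0$ and $B_0<\infty$ there is $\beta_0>0$, independent of $B$, such that Assumption 1 with $\beta\le\beta_0$ implies*
$$\mathbb P(T_t>d)\le Me^{-cd}\qquad\text{for all }t,d\ge0.\tag{4}$$
*Moreover, almost surely, $\hat x_t^N$ converges for every $t$, and $|\hat x_t^N-\hat x_t^\infty|=O(e^{-cN})$. The constants $M$ and $c$ depend only on the nominal model, $\alpha$, $B_0$ and $B$.*

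*Proof.* **Step 1: reduction to a bounded interval.** Put
$$E(t,d)=\{T_t>d,\ \ T_{t-d}\le d+\lfloor d/2\rfloor\}.$$
It suffices to prove, for all large $d$ and uniformly in $t$, that
$$\mathbb P(E(t,d))\le Me^{-cd}.\tag{5}$$
Indeed, $\{T_t>d\}\subset E(t,d)\cup\{T_{t-d}>d+\lfloor d/2\rfloor\}$. Iterate until the time index is negative. The delays grow geometrically, so summing (5) gives (4).

Let $N_0=t+\lfloor d/2\rfloor$. On $E(t,d)$ there are horizons $N,N'\ge t+d$ whose patterns $\sigma,\sigma'$ differ on $[0,t]$. On $[0,t-d]$, both patterns equal $\hat p^{N_0}$.

**Step 2: good blocks.** Place $J=\lfloor d/(2L)\rfloor$ consecutive blocks of length $L$ in $(N_0,t+d]$. The constant $L$ is chosen in Step 5. In each use of Lemma 7 we also count the last $2r$ times up to $t+d$ as unsettled. For large $d$, the unsettled fraction is then at most $4\eta$, outside an event of probability $Me^{-cd}$.

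Apply Lemma 7 to the union of the blocks with $\eta=1/100$, and call the resulting distance $D_0$. In at least $92\%$ of the blocks, at least half the times are settled. Such a block contains at least $L/(2D_0)-1$ common pins with disjoint windows.

Apply the lemma again with $\eta=1/(100L)$. Then $\sigma=\sigma'$ throughout at least $96\%$ of the blocks.

Call a block *good* if it has both properties. At least $J/2$ blocks are good. In a good block $j$, let $a_j$, $s_j$ and $b_j$ be the first, a median and the last of these pins. For large $L$, Lemma 2 applies with $k\ge L/(5D_0)$. Both $\hat x^N_{s_j}$ and $\hat x^{N'}_{s_j}$ therefore lie within
$$\epsilon=M\varrho^{L/(5D_0)}$$
of the same point $\tilde x_j$. By Lemma 3, the following event occurs:

> $(*_j)$ The polynomial $\psi_j=V_\sigma-V_{\sigma'}$ at time $s_j$ is not identically zero and has a zero within $\epsilon$ of $\tilde x_j$.

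**Step 3: describing the two histories.** Apply Lemma 7 a third time, with a small $\eta_1$ and its radius $r_1$. Use an interval of length $2d$ containing the nonnegative times in $(t-d,t+d]$. On these times, each of $\sigma,\sigma'$ differs from $\pi$ in at most $8\eta_1d$ positions.

A *description* lists:

- the good blocks and their triples $(a_j,s_j,b_j)$;
- the bits of $\sigma$ and $\sigma'$ within distance $2r_1$ of the times $s_j$;
- the remaining positions in $(t-d,t+d]$ where each pattern differs from $\pi$.

The number of descriptions is at most
$$(1+L^3)^J\,4^{(4r_1+1)J}\,e^{4dH(4\eta_1)}.\tag{6}$$

**Step 4: probability of one description.** Fix a description, and condition on all noises except the vectors $w_{s_j}$. This determines $\hat p^{N_0}$, since each $s_j>N_0$. It also determines every value of $\pi$ that the description uses. Hence both patterns on $[0,t+d]$ are now fixed. Discard the description if these patterns lack the full windows required in Step 2.

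The polynomial $\psi_j$ depends only on those $w_{s_i}$ with $i<j$. The point $\tilde x_j$ depends only on those with $i\le j$. Given the earlier ones, Lemma 2(ii) makes $\tilde x_j$ Gaussian with covariance at least $\kappa^2I$.

By Lemma 1, the event $(*_j)$ has conditional probability at most $Me^{-c_0L}$. Here $M$ and $c_0$ do not depend on $\eta_1$ or $L$. For large $L$, all the events $(*_j)$ therefore occur together with probability at most $(Me^{-c_0L})^{J/2}$.

**Step 5: choice of constants.** Multiply this bound by (6). The logarithm of the product is at most
$$d\Big[4H(4\eta_1)+\frac{M(r_1+\log L)}{L}-\frac{c_0}{4}\Big]+ML .$$
Choose $\eta_1$ so that the first term in brackets is at most $c_0/12$. This fixes $r_1$. Then choose $L$ so that the second term is at most $c_0/12$. Adding the three exceptional probabilities from Lemma 7 proves (5).

**Step 6: convergence of the states.** Apply the Borel–Cantelli lemma to (4) and to Lemma 7. Almost surely, for all large $N$, the solutions with horizons at least $N$ share their indicators on $[0,N/2]$. They also share at least $cN$ pins with disjoint windows in $(N/4,N/2]$.

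Lemma 2(iii), with $b$ the last of these pins, gives $|\hat x_t^N-\hat x_t^{N'}|\le M_te^{-cN}$ for all $N'\ge N$, once $N\ge4t$. □

### 6.2 Causal Attacks

An adaptive attacker can try to create ties after seeing the noise, and Lemma 6 is no longer available. When attacks are rare, however, the optimal patterns are close to the pattern that retains everything. This provides the count needed in Step 3.

**Theorem 2.** *For every observable plant there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$ and Assumption 2 holds with $\beta\le1/\alpha$, then (4) and the almost sure convergence in Theorem 1 hold. The constants depend only on the nominal model and $\alpha$, and not on the attack strategy.*

The penalty $\alpha=2\log((1-\beta)/\beta)$ of [1] meets both conditions for all sufficiently small $\beta$.

*Proof.* We prove (5). Put $z_u=|w_u|^2+|v_u|^2+\alpha p_u$ and $\mu=n+n_y+1$. The $z_u$ are independent, have mean at most $\mu$, and bound the summands in (3). With probability at least $1-Me^{-cd}$,
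$$\sum_{u\ge0,\ |u-t|\le k}z_u\le3\mu k\qquad\text{for all }k\ge d.\tag{7}$$

**A bound on the local cost.** Assume (7) and fix any horizon $N\ge t+d$. Let $F(k)$ be the cost of its solution on $[t-k,t+k]\cap[0,N]$. We show that $F(k)\le13\mu k$ for $k=2^id$, by downward induction on $i$.

When the interval contains $[0,N]$, the bound follows by comparison with $e=0$. Suppose it holds for $2k$. Then $\sum(W_u+z_u)\le32\mu k$ over $[t-2k,t+2k]\cap[0,N]$.

If $(t+k,t+2k]\subset[0,N]$, some $n$ consecutive times in this interval have sum at most $64\mu n$. When $\alpha>64\mu n$, these times contain neither a rejection nor an attack. By (2), the first of them, $b$, has $|e_b|\le M$. If the interval is not contained in $[0,N]$, take the free end $b=N$ instead.

Choose $a$ in the same way on the left, with $a=-1$ if necessary. Then (3) gives $F(k)\le12\mu k+M\le13\mu k$ for large $d$.

**Good blocks.** Take $\sigma,\sigma'$ and the $J$ blocks as in Theorem 1, and let $W,W'$ be the costs of the two solutions. Each pattern has at most $13\mu d/\alpha$ rejections in $(t-d,t+d]$. Since $J\ge d/(3L)$, at least half the blocks satisfy
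$$\sum(W_u+W'_u+z_u)\le174\mu L .$$
Require $\alpha>174\mu L$. These blocks then contain no attack and no rejection, and (2) bounds both errors by $M\sqrt L$ at the start of each window in them.

In each block, let $a_j$ be the first time, $s_j$ the middle, and $b_j$ the start of the last window. Lemmas 2 and 3 give $(*_j)$ with $\epsilon=M\sqrt L\,\varrho^{L/(3n)}$.

**Counting.** A description now lists the good blocks and the rejected times in $(t-d,t+d]$. There are at most $2^Je^{4dH(7\mu/\alpha)}$ descriptions.

Fix one, and let $\mathcal F_u$ be generated by $p$, the seed and $(w,v)_{0:u}$. Discard the description if a listed block contains an attack, which is an $\mathcal F_0$-measurable event. The polynomial $\psi_j$ and the events of all earlier blocks are $\mathcal F_{s_j-1}$-measurable.

Because the block has no attack, $\tilde x_j$ is conditionally Gaussian given $\mathcal F_{s_j-1}$. Its covariance is at least $\kappa^2I$ by Lemma 2(ii). Lemma 1 bounds the conditional probability of $(*_j)$ by $Me^{-c_0L}$, with $M$ and $c_0$ independent of $\alpha$ and $L$.

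Choose $L$ large, and then $\alpha_0$ large. The union bound gives (5), and Step 1 gives (4).

Finally, apply the argument for good blocks with $t=d=\lfloor N/4\rfloor$. On (7), every pair of horizons at least $N$ shares $cN$ disjoint full windows in $(N/4,N/2]$, with bounded errors at their starting points. Step 6 then applies. □

### 6.3 An Exact Sliding-Window Estimator

**Algorithm 1 (window parameter $d$).** At each time $N$:

1. Keep the committed indicators at times before $N-d$. Summarize them by the Kalman prediction and covariance at time $\max\{N-d,0\}$.
2. Minimize Problem 1 over the remaining indicators and states, with the same tie rule.
3. If $N\ge d$, commit the indicator at time $N-d$.

**Corollary 1.** *Assume the hypotheses of Theorem 1 or Theorem 2, and let*
$$d\ge c^{-1}\log\big(M(N_*+1)/\epsilon\big).$$
*With probability at least $1-\epsilon$, Algorithm 1 returns $\hat p^N$ and the window states of $\hat x^N$ at every $N\le N_*$, and every committed decision is final for Problem 1.*

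*Moreover, the expected number of indicators of the global minimizer that change when one measurement is added is bounded independently of $N$.*

*Proof.* By (4), with probability at least $1-\epsilon$ we have $T_t\le d$ for all $t\le N_*$. On this event, induction shows that the committed prefix is a prefix of $\hat p^N$. The restricted minimization therefore finds the global solution, and its next commitment is final.

For the second claim, $\hat p_t^N\ne\hat p_t^{N+1}$ implies $T_t>N-t$. Sum (4) over $t\le N$. □

Exhaustive search in the window takes at most $2^{d+1}$ Kalman passes per step. For a fixed model and the smallest admissible $d$, this is polynomial in $N_*/\epsilon$.

## 7. An Example

This section shows that the delay need not be bounded, even without attacks.

**Proposition 1.** *Let $A=C=Q=R=P_0=1$ and $\delta_t=0$. For every $\alpha>0$ there is $M$ such that $\mathbb P(T_0>d)\ge e^{-Md}$ for all $d\ge1$.*

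*Proof.* Put $\epsilon=\sqrt\alpha/10$. Consider data with $y_0\ge\sqrt\alpha-\epsilon$ and $|y_j|\le\epsilon$ for $1\le j\le d+1$. Let $N\in\{d,d+1\}$.

Retaining one more measurement raises the minimal quadratic cost by its squared prediction error divided by the prediction variance [1]. Predictions from subsets of $y_{1:N}$ are convex combinations of those data and zero. So, with time $0$ omitted, each later measurement adds at most $4\epsilon^2=0.04\alpha$. Retaining time $0$ adds at least $(\sqrt\alpha-2\epsilon)^2/2=0.32\alpha$.

It follows that every pattern rejecting a positive time costs more than the pattern that rejects only time $0$. Hence time $0$ is retained when $y_0<\theta_N$ and rejected when $y_0>\theta_N$, where
$$\theta_N=m_N+\sqrt{\alpha S_N}.$$
Here $m_N\in[-\epsilon,\epsilon]$ and $S_N\in[1,2]$ are the mean and variance of $y_0$ given $y_{1:N}$.

The backward smoother gains are at least $1/3$, and the Kalman gain is at least $1/2$. Thus $\theta_{d+1}-\theta_d$ is affine in $y_{d+1}$ with slope at least $3^{-d-1}/2$. The data for which $y_0$ lies strictly between $\theta_d$ and $\theta_{d+1}$ therefore have volume at least $e^{-Md}$.

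The covariance of $y_{0:d+1}$ has eigenvalues at least one and determinant at most $3^{d+2}$, so its density on this set is at least $e^{-Md}$. On this set $\hat p_0^d\ne\hat p_0^{d+1}$. □

## 8. Conclusion

Under either set of hypotheses, the optimal GBS decisions become final after a delay with an exponential tail. The benefit of revisiting past decisions can therefore be obtained online, with a logarithmic window and, with high probability, no loss of optimality.

The results concern the global minimizer and do not certify the one-flip search of [1]. The constants are not optimized, and we do not claim a mean-square error bound. Two cases remain open: plants that violate Assumption 3 when the penalty is small, and adaptive attacks at rates outside the range of Theorem 2.

## Appendix

### A. Proof of Lemma 2

The optimality equations are linear. Hence $h=e-\tilde e$ minimizes, for its own end values, the energy
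$$\sum_t\big(|h_t-Ah_{t-1}|^2+(1-\sigma_t)|Ch_t|^2\big).$$
Setting the interior values to zero shows that its energy on any $(i,j]$ is at most $M(|h_i|^2+|h_j|^2)$.

Let $F_i$ be the energy on the smallest interval containing the central window and the nearest $i$ windows on each side. Let $s_i^\pm$ be the starting points of the $i$th pair of windows. By (1),
$$F_{i-1}\le M\big(|h_{s_i^-}|^2+|h_{s_i^+}|^2\big)\le M(F_i-F_{i-1}).$$
Thus $F_{i-1}\le\varrho^2F_i$ for a fixed $\varrho<1$. Also $|h_s|^2\le MF_0$ and $F_k\le M(|e_a|^2+|e_b|^2)$. This proves (i).

For (iii), apply the same argument to the difference of the two solutions, on intervals starting at $0$, using $h_{-1}=0$. The energy on $[0,t]$ bounds $|h_t|^2$ up to a factor depending on $t$.

For (ii), put $\xi=\tilde e_s+w_s$, so that $\tilde x=Ax_{s-1}+\xi$. Minimizing over all other states leaves an objective $U(\xi)+U'(\xi-w_s)$. Here $U$ collects the terms preceding the measurement at $s$, and $U'$ collects the rest. Neither function depends on $w_s$.

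Let $S$ and $S'$ be the matrices of their quadratic parts. Setting the earlier states to zero gives $0\preceq S\preceq I$, and (1) gives $S'\succeq cI$. The coefficient of $w_s$ in $\xi$ is $(S+S')^{-1}S'$. Its inverse $I+S'^{-1}S$ is uniformly bounded. □

### B. Proof of Lemma 4

**Cost of staying near the truth.** Choose an integer $h$ with $\alpha h\ge6n$ and $\mathbb P(|w_1|^2\le\alpha/2)^h\le1/2$. Call $(ih,(i+1)h]$ *quiet* if $|w_t|^2+|\bar v_t|^2\le\alpha/2$ throughout. Its probability lies in $[q,1/2]$, where $q>0$ depends on $B_0$ but not on $B$. Put
$$\gamma=\frac{nq}{6h},\qquad \beta_0=\frac\gamma\alpha .$$

Let $\ell$ be a multiple of $h$. For the block $(j\ell,(j+1)\ell]$, let $W_j^{\rm in}$ be the minimal cost with zero end values. To bound it, set $e=0$ on the quiet intervals, including both end points, and retain their measurements. Each quiet interval costs at most $\alpha h/2$.

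On each maximal run of the other intervals, reject everything and minimize the transition cost. The increment sequences of paths with zero end values form a subspace of codimension $n$. The transition cost is thus $|\Pi w|^2$, where $\Pi$ is an orthogonal projection of rank $n$ determined by the run.

Condition on which intervals are quiet. Their process noises remain independent and symmetric. On an interval that is not quiet, their covariance is at most $2I$. So each run has expected transition cost at most $2n$.

The number of runs is at most one more than the number of quiet intervals. For large $\ell$ we obtain
$$\mathbb EW_j^{\rm in}\le\alpha\ell+2n-\Big(\frac{\alpha h}2-2n\Big)\frac{q\ell}h\le(\alpha-5\gamma)\ell.\tag{8}$$

**Cost of staying far away.** Enlarge $\ell$ so that any $\gamma\ell/\alpha$ times in a block contain an $n$-term arithmetic progression. Choose $B'\ge1$ with $\mathbb P(|\bar v_t|>B')\le2\gamma/\alpha$ for all $t$. Let $U_j$ count the times in block $j$ with $|\bar v_t|>B'$.

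Let $Z_j=\sum(|w_t|^2+\alpha)$ over the block. Choose $Z_*\ge(\alpha+1)\ell$ with $\mathbb P(Z_j>Z_*)\le\gamma/\alpha$, and define
$$\Gamma_j=(\alpha\ell-\gamma\ell-\alpha U_j)\mathbf 1\{Z_j\le Z_*\}-W_j^{\rm in}.$$
The $\Gamma_j$ are independent and satisfy $|\Gamma_j|\le2Z_j$. By (8), $\mathbb E\Gamma_j\ge\gamma\ell$.

Suppose $Z_j\le Z_*$. Consider a path of block cost less than $\alpha\ell$ that retains at least $\gamma\ell/\alpha$ times with $|\bar v_t|\le B'$. These times contain a progression with step $g\le\ell$. By Assumption 3 and (1), the error at its first point is at most a constant depending on $\ell$, $\alpha$, $B'$ and $Z_*$. Let $K$ be this constant.

A path with no anchor in block $j$ consequently costs at least $\Gamma_j+W_j^{\rm in}$ on that block. When $Z_j>Z_*$, this lower bound is zero and holds trivially.

**Weak intervals.** For an interval $[a,b]$, consider the blocks with $a<j\ell$ and $(j+1)\ell<b$. At most $2\ell$ times of $(a,b]$ are left over. Call $[a,b]$ weak if
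$$\sum_j\Gamma_j\le MK^2+2\sum_{\text{leftover }t}(|w_t|^2+\alpha).$$

Between consecutive anchors, replace the path by the minimizers defining $W_j^{\rm in}$ on these blocks, and by zero at the other interior times. Optimality gives the displayed inequality for a suitable fixed $M$. This proves (i).

Since the $Z_j$ have uniform exponential moments, a small $\theta>0$ satisfies $\mathbb Ee^{-\theta\Gamma_j}\le e^{-\theta\gamma\ell/2}$. Chernoff's bound proves (ii).

Conditioning on stillness preserves independence across times. A block inside the still interval has
$$\Gamma_j\ge(\alpha-\gamma-L^{-2})\ell\ge\gamma\ell$$
for large $L$, because $\gamma\le\alpha/36$. At most two blocks straddle its boundary. These blocks and the leftover times contribute a bounded factor to Chernoff's bound. This proves (iii). □

### C. Proof of Lemma 5

Suppose a local minimizer has anchors in the first and last fifths of a still slot. By (3), its cost between them is at most $M$. Each of the second and fourth fifths therefore contains $n$ consecutive times of total cost at most $M/L<\alpha$.

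These are full windows, and (2) gives $|e|^2\le M/L$ at their starting points. A second use of (3) bounds the cost between those points by $M/L$. So the middle fifth has no rejection, and (2) gives the stated bounds at its center.

By Lemma 4(i), the required anchors exist unless a weak interval contains the first or the last fifth. By Lemma 4(iii), this has probability at most $Me^{-cL}$, conditionally on the slot being still.

The slots are still independently, with probabilities bounded below in terms of $L$. Let $\lambda=\log(2/\eta)$, where we may assume $\eta<1$. For large $D$, there is an initial group of slots whose probabilities sum to a number in $[\lambda,\lambda+1]$.

The probability that none of them is still is at most $\eta/2$. The probability that one is still but lacks the anchors is at most $(\lambda+1)Me^{-cL}$. This is at most $\eta/2$ for large $L$. □

### D. Proof of Lemma 6

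We bound the failure probability by a fixed multiple of $\eta$. The radius $r$ is chosen last, so that all intervals used lie within $(t-r,t+r)$.

**A common pin and bounded increments.** By Lemma 5, we can choose $D$ so that, with probability at least $1-\eta$, all $r$-solutions share a pin with window in $[t-D,t)$. Put $S=[t-D,t+1]$ and $u_i=e_i-Ae_{i-1}$.

By Lemma 4, there is $D'$ such that, with probability at least $1-\eta$, no weak interval longer than $D'$ meets $S$. Every $r$-solution then has an anchor within $D'$ of $S$ on each side.

By (3) and Markov's inequality, there is $K_1$ such that all $r$-solutions satisfy $|u_i|\le K_1$ on $S$, outside a further event of probability $\eta$.

**The increments are nearly unique.** Apply Lemma 5, with a new parameter $L'$, to an interval on each side of $S$. Let $s_-$ and $s_+$ be the resulting centers. They do not depend on $w_S=(w_i)_{i\in S}$.

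Let $\mathcal S$ consist of the pairs $(f,\sigma)$ on $[s_-,s_+]$ such that
$$f_{s_\pm}=0,\qquad |f_{s_-+1}|,\,|f_{s_+-1}|\le1,\qquad |f_i-Af_{i-1}|\le K_1\ \ (i\in S).$$
Moving the end values of such a pair by $M/\sqrt{L'}$ changes its cost by at most $M/\sqrt{L'}$, since the noise near the ends is bounded. So every $r$-solution, restricted to $[s_-,s_+]$ and with its end values reset to zero, is $\Delta$-optimal in $\mathcal S$, where $\Delta=M/\sqrt{L'}$.

Condition on all noise except $w_S$, and put
$$G(w_S)=\sup_{\mathcal S}\big(|w_S|^2-W_{(s_-,s_+]}\big).$$
This is a supremum of affine functions with slopes $-2u$. It is therefore convex and $2K_1$-Lipschitz in each coordinate.

Let $\iota$ be a coordinate vector and let $h>0$. Any two $\Delta$-optimal pairs, with increments $u,u'$, satisfy
$$2h\,|\langle u-u',\iota\rangle|\le G(w_S+h\iota)+G(w_S-h\iota)-2G(w_S)+2\Delta .$$
The second difference is nonnegative, and its integral along any line in direction $\iota$ is at most $4K_1h^2$. The standard normal density is at most one, so its expectation obeys the same bound.

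Take $h=\sqrt\Delta$. The expected spread of each increment coordinate over all $\Delta$-optimal pairs is at most $(2K_1+1)\sqrt\Delta$.

Neither $D$ nor $K_1$ depends on $L'$. So for any $\epsilon>0$ we can choose $L'$ such that, outside a further event of probability $3\eta$, any two $r$-solutions satisfy $|u_i-u_i'|\le\epsilon$ on $S$.

**The indicator is unique.** For $i\in[t-D,t]$, optimality in $e_i$ gives
$$(u_i+w_i)-A^\top(u_{i+1}+w_{i+1})=(1-\sigma_i)\,C^\top(\bar v_i-Ce_i).\tag{9}$$
Subtract these equations for two solutions. On their common full window we obtain $|C^\top C(e_i-e_i')|\le M\epsilon$, and hence $|C(e_i-e'_i)|\le M\epsilon$.

By (1), the solutions differ by at most $M\epsilon$ at the pin. Propagating with their increments gives $|e_t-e_t'|\le M_D\epsilon$, where $M_D$ depends on $D$.

Suppose $\sigma_t=0$ and $\sigma_t'=1$, and put $\zeta=\bar v_t-Ce_t$. Optimality of the indicators gives $|\zeta|\le\sqrt\alpha\le|\bar v_t-Ce'_t|$. Equation (9) gives $|C^\top\zeta|\le M\epsilon$. Let $\Pi$ be the orthogonal projection onto $\ker C^\top$. Since $\Pi\zeta=\Pi\bar v_t$, it follows that
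$$\big|\,|\Pi\bar v_t|-\sqrt\alpha\,\big|\le M_D\epsilon .$$
If $\Pi=0$, this is impossible for small $\epsilon$. Otherwise $\Pi\bar v_t$ has a uniformly bounded density on $\ker C^\top$, so the event has probability at most $\eta$ for small $\epsilon$. □

### E. Proof of Lemma 7

Take $D$ and a large $r$ from Lemma 6. We may assume that $|I|$ is large, so that the times before $2r$ number at most $\eta|I|/2$.

Regularity events within one residue class modulo $4r+1$ are independent. By Hoeffding's inequality, at most $2\eta|I|$ of the other times are irregular, outside an event of probability $Me^{-c|I|}$.

By Lemma 4(i), a regular time that is not settled lies within $2r$ of a weak interval of length at least $r$. It thus lies in the fivefold dilation of that interval.

Suppose there are more than $\eta|I|/2$ such times. The Vitali covering lemma then gives disjoint weak intervals of total length at least $\eta|I|/30$. Each belongs to the family $\mathcal J$ of intervals of length at least $r$ whose fivefold dilations meet $I$.

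Disjoint intervals are weak independently. With the constants of Lemma 4(ii), the probability of such a collection is at most
$$e^{-c\eta|I|/60}\prod_{I'\in\mathcal J}\big(1+Me^{-c|I'|/2}\big)\le\exp\big(-c\eta|I|/60+M|I|e^{-cr/4}\big).$$
Here we used that $\mathcal J$ has at most $M(|I|+k)$ members of length $k$. Taking $r$ large completes the proof. □

## References

[1] X. Chen, N. Yang, P. Duan, S. Li and L. Shi. Secure state estimation of cyber-physical systems via Gaussian Bernoulli mixture model. arXiv:2411.09956.

[2] S. Farahmand, G. B. Giannakis and D. Angelosante. Doubly robust smoothing of dynamical processes via outlier sparsity constraints. *IEEE Trans. Signal Processing*, 59, 2011.

[3] S. Chen, F. Koehler, A. Moitra and M. Yau. Kalman filtering with adversarial corruptions. *STOC*, 2022. arXiv:2111.06395.

[4] A. Gómez, S. Han and L. Lozano. Real-time solution of quadratic optimization problems with banded matrices and indicator variables. Preprint, 2024.

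[5] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.

[6] A. Caliebe and U. Rösler. Convergence of the maximum a posteriori path estimator in hidden Markov models. *IEEE Trans. Information Theory*, 48, 2002.

[7] J. Lember and A. Koloydenko. A constructive proof of the existence of Viterbi processes. *IEEE Trans. Information Theory*, 56, 2010.

[8] P. Chigansky and Y. Ritov. On the Viterbi process with continuous state space. *Bernoulli*, 17, 2011. arXiv:0909.2139.

[9] N. Whiteley, M. W. Jones and A. P. F. Domanski. The infinite Viterbi alignment and decay-convexity. Preprint, 2018.

[10] W. E, K. Khanin, A. Mazel and Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Annals of Mathematics*, 151, 2000.

[11] R. Iturriaga and K. Khanin. Burgers turbulence and random Lagrangian systems. *Communications in Mathematical Physics*, 232, 2003.

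[12] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 35, 2006.

[13] T. Bodineau and G. Giacomin. On the localization transition of random copolymers near selective interfaces. *J. Statistical Physics*, 117, 2004.

[14] E. Szemerédi. On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arithmetica*, 27, 1975.

[15] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[16] S. Y. Park and A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.
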